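# Two-sided Bounds on the Numerical Rank of Stabilizing Solutions of Discrete-time Non-symmetric Algebraic Riccati Equations with Stable Coefficients and a Rank-one Constant Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank solvers for discrete-time non-symmetric algebraic Riccati equations (DTNAREs) presuppose that the stabilizing solution is numerically low rank. This paper determines when that is so for equations with Schur stable state matrices and a rank-one constant term. The state matrices may be non-normal, and the quadratic term may have any rank. Each shift receives a score, the product of two norms obtained from shifted linear solves, and the shifts are grouped into dyadic boxes. Up to logarithmic factors, the numerical rank is bounded above and below by the number of boxes in which the score exceeds the tolerance. In these bounds the tolerance is rescaled by logarithmic factors and by an explicit condition number. The same result holds for symmetric equations with any number of inputs. For a non-symmetric constant term of higher rank, the upper bound holds whenever a Popov function has a canonical factorization. The lower bound can then fail, but for the linear equation it holds with high probability under a random coupling of the inputs.

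## 1. Introduction

Open-loop Nash equilibria of infinite-horizon linear-quadratic games are computed from non-symmetric algebraic Riccati equations [1, 2]. For large discrete-time problems, Zulfiqar [3] recently introduced the low-rank alternating direction implicit (ADI) method DTNS-RADI. Like every low-rank solver, it is useful only if the solution has rapidly decaying singular values. In [3] this decay is attributed to the small number of inputs and outputs, and it is sought through the dominant poles of two separate systems. However, a single input does not guarantee decay (Example 1), and decay can occur when both systems have many equally dominant poles (Example 3). This paper identifies the quantity that governs it.

The equation studied in [3] is

$$
AX\hat A-EX\hat E-AX\hat B\big(R+CX\hat B\big)^{-1}CX\hat A+B\hat C=0 .
$$

Here $X$ is $n\times\hat n$, $B$ has $m$ columns, $C$ has $p$ rows, and $E$, $\hat E$, $R$ and $R+CX\hat B$ are invertible. Complex entries are allowed. Multiplication by $E^{-1}$ on the left and $\hat E^{-1}$ on the right leaves $X$ unchanged, so $E$ and $\hat E$ are taken to be identities. With $F=\hat BR^{-1}C$, the equation and its closed-loop matrices become

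$$
X=B\hat C+AX\hat A_{cl},\qquad \hat A_{cl}=(I+FX)^{-1}\hat A,\qquad A_{cl}=A(I+XF)^{-1}. \tag{1}
$$

A solution is *stabilizing* if $A_{cl}$ and $\hat A_{cl}$ are Schur stable. The equation is called *symmetric* if $\hat A=A^*$, $\hat C=B^*$ and $F=F^*\succeq0$.

Throughout, $B$ and $\hat C$ are nonzero, and $A$ and $\hat A$ are Schur stable. Thus there are $M\ge1$ and $0<\delta\le\frac12$ with

$$
\|A^t\|\le M(1-\delta)^t,\qquad \|\hat A^t\|\le M(1-\delta)^t\qquad(t\ge0). \tag{2}
$$

Norms are spectral norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The numerical rank $\operatorname{rank}_\tau(X)$ is the number of singular values larger than $\tau$. The constants $c_1,c_2,c_3$, and those implied by $O(\cdot)$, are absolute.

## 2. Main Work

The standard decay estimates for matrix equations are upper bounds derived from spectral information [4, 5]. Their general form uses Zolotarev numbers of two spectral sets [6], with an extension to non-normal coefficients in [7]. Bounds for symmetric Riccati equations appear in [8]. Such estimates can be far from the true decay [9]. In particular, a bound that uses only spectral sets cannot see how strongly each pole is excited. The conditioning bounds of [10] rest on [6], and so also limit the singular values from above.

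The closest earlier results come from operator theory. For contractions, the solution of a non-symmetric Stein equation is, up to isometries, a product of two Hankel operators. The singular values of one Hankel operator are described by the theorems of Adamyan–Arov–Krein and Peller [11]. Compactness of a product was characterized by Axler, Chang and Sarason [12] and Volberg [13]. Zheng [14] expressed their condition through a product of two norms, which is essentially the score below with $N=1$. That criterion is qualitative. To the author's knowledge, two-sided estimates of the numerical rank by such a score have not been given.

### 2.1. The Joint Score

For $|z|<1$, put

$$
\ell_z=1-|z|,\qquad J_z=\ell_z(I-zA)^{-1},\qquad \hat J_z=\ell_z(I-\bar z\hat A)^{-1}.
$$

For an integer $N$, the *joint score* of order $N$ is

$$
\omega(z)=\ell_z^{-1}\,\|J_z^NB\|\,\|\hat C\hat J_z^N\|. \tag{3}
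$$

In the notation of [3], a point $z\ne0$ corresponds to the shift $\alpha=-1/z$. Evaluating (3) takes $N$ solves with $A+\alpha I$ and $N$ solves with $\hat A+\bar\alpha I$.

Partition the unit disk into the boxes

$$
Q_{i,j}=\big\{z:\ 2^{-i-1}<\ell_z\le2^{-i},\ \ 2\pi j2^{-i}\le\arg z<2\pi(j+1)2^{-i}\big\},\qquad i\ge0,\quad 0\le j<2^i,
$$

with $0\in Q_{0,0}$. The index $i$ is the *level* of the box. Given $\varepsilon>0$, a box is *active* if $\omega>\varepsilon$ somewhere in it. Define

$$
\nu(\varepsilon)=\text{number of active boxes},\qquad \Gamma=\frac{M^2\|B\|\|\hat C\|}{\delta},\qquad H=\Big\lceil\log_2\frac2\delta\Big\rceil .
$$

The order $N$ is always required to satisfy

$$
N\ge4,\qquad 2^N\ge\delta^{-1}\max\{1,\Gamma/\varepsilon\}. \tag{4}
$$

Thus $N$ can be taken logarithmic in the data, and $H\le N+1$.

### 2.2. The Stein Equation

The linear case is treated first. A coupling matrix $W$ is included, which does not enter the score.

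**Theorem 2.1.** *Assume (2) and (4). Let $W$ be $m\times m$ with $\|W\|\le1$, and let $Y$ solve*

$$
Y-AY\hat A=BW\hat C. \tag{5}
$$

1. *There is a matrix $Y'$ with*
$$
\operatorname{rank}Y'\le c_1mN\,\nu(\varepsilon),\qquad \|Y-Y'\|\le c_1M^2N^3\varepsilon .
$$
*Its columns and rows lie in the block rational Krylov spaces of $(A,B)$ and $(\hat A,\hat C)$ generated by $O(\nu(\varepsilon))$ shift pairs $(\alpha,\bar\alpha)$, each used $4N$ times.*

2. *Suppose that $\nu(\varepsilon)\ge1$ and that one of the following holds.*
   - *Case I: $m=1$ and $W=1$. Set $\gamma=1$.*
   - *Case II: $\hat A=A^*$, $\hat C=B^*$ and $W=I$. Set $\gamma=1$.*
   - *Case III: $W$ is a Haar-distributed unitary matrix. Set $\gamma=\sqrt{\eta/(2m)}$, where $0<\eta<1$.*

   *Then, with $k=\lceil c_2\gamma\,\nu(\varepsilon)/H\rceil$,*
$$
\big(\sigma_1(Y)\cdots\sigma_k(Y)\big)^{1/k}\ge\frac{\gamma\,\varepsilon}{40M^2}. \tag{6}
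$$
   *In Case III this holds with probability at least $1-\eta$.*

*Proof.* See Appendix A.2 and A.3. ∎

Example 2 shows that neither the factor $N$ in the rank bound nor the factor $H$ in $k$ can be reduced in order.

The proof of the first statement adapts the atomic decompositions of Coifman and Rochberg [15]. The second tests $Y$ on a well-separated family of points, a device used by Semmes [16] and Luecking [17]. The additional difficulty is that the two factors in (3) may have very different sizes, so the off-diagonal entries of the test matrix may be much larger than the diagonal ones. This is overcome by choosing the powers of $J_z$ and $\hat J_z$ separately at each point and estimating a determinant.

### 2.3. The Riccati Equation

Define the $m\times m$ Popov function

$$
\Phi(z)=I+\hat C(I-z\hat A)^{-1}F(I-z^{-1}A)^{-1}B,\qquad |z|=1 .
$$

Let $\|\cdot\|_{\mathcal W}$ denote the sum of the norms of the Fourier coefficients. A *canonical factorization* is a factorization $\Phi=\Phi_-\Phi_+$ in which $\Phi_+^{\pm1}$ are power series in $z$ and $\Phi_-^{\pm1}$ are power series in $z^{-1}$, all of finite $\mathcal W$-norm. Given such a factorization, write

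$$
\Phi_+^{-1}=\sum_{k\ge0}U_kz^k,\qquad \Phi_-^{-1}=\sum_{k\ge0}V_kz^{-k},\qquad \tilde B=\sum_{k\ge0}A^kBU_k,\qquad \tilde C=\sum_{k\ge0}V_k\hat C\hat A^k,
$$

and set

$$
\Lambda=M^2\max\big\{\|\Phi_+\|_{\mathcal W}\|\Phi_-\|_{\mathcal W},\ \|\Phi_+^{-1}\|_{\mathcal W}\|\Phi_-^{-1}\|_{\mathcal W}\big\}.
$$

For a solution $X$ of (1), also set

$$
Z=\sum_{t\ge0}\hat A^tFA^t,\qquad S=I+ZX .
$$

The next theorem removes the quadratic term. It belongs to the classical circle of ideas linking Riccati equations with Toeplitz operators and with left and right factorizations [1, 18, 19]; see also the Toeplitz form of the solution in [20]. The particular identity needed here is proved in full.

**Theorem 2.2.** *Assume (2), and let $X$ be a stabilizing solution of (1).*

1. *If $m=1$, then $\Phi$ has a canonical factorization. If the equation is symmetric, it has one with $\tilde C=\tilde B^*$.*

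2. *Given a canonical factorization, $S$ is invertible and*
$$
X=\tilde XS,\qquad\text{where}\qquad \tilde X-A\tilde X\hat A=\tilde B\tilde C .
$$
*The score $\tilde\omega$ formed from $\tilde B$ and $\tilde C$ satisfies $\Lambda^{-1}\omega\le\tilde\omega\le\Lambda\omega$.*

3. *Let $m=1$, let $s=\max\{\|S\|,\|S^{-1}\|\}$, and let $X_0-AX_0\hat A=B\hat C$. Then, for every $j$,*
$$
(\Lambda s)^{-1}\sigma_j(X_0)\le\sigma_j(X)\le\Lambda s\,\sigma_j(X_0).
$$

*Proof.* See Appendix A.4. ∎

Define the condition number

$$
\chi=M^2\Lambda\max\{\|S\|,\|S^{-1}\|\}\ge1 .
$$

It contains no explicit factor involving $n$, $\hat n$ or $p$. For $F=0$, the trivial factorization gives $\chi=M^4$. The main result can now be stated.

**Theorem 2.3.** *Assume (2), and let $X$ be a stabilizing solution of (1). Suppose that $m=1$ or that the equation is symmetric, and use the factorization from Theorem 2.2(1). Let $0<\varepsilon\le\Gamma$, $N\ge4$ and $2^N\ge\chi^2\Gamma/(\delta\varepsilon)$. Then the following hold.*

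1. *The numerical rank satisfies*
$$
\operatorname{rank}_{\,c_1\chi N^3\varepsilon}(X)\le c_1mN\,\nu(\varepsilon), \tag{7}
$$
$$
\operatorname{rank}_{\,\varepsilon/(80\chi)}(X)\ge\frac{c_2}{3NH}\,\nu(\varepsilon). \tag{8}
$$

2. *If $\nu(\varepsilon)\ge1$ and $k=\lceil c_2\nu(\varepsilon)/H\rceil$, then*
$$
\big(\sigma_1(X)\cdots\sigma_k(X)\big)^{1/k}\ge\frac{\varepsilon}{40\chi}. \tag{9}
$$

*The upper bound (7) also holds for non-symmetric equations with any $m$, provided that $\Phi$ has a canonical factorization.*

*Proof.* See Appendix A.5. ∎

The score uses only $A$, $B$, $\hat A$ and $\hat C$. The quadratic term enters through $\chi$ alone, which rescales the tolerance and contributes $\log\chi$ to $N$. Up to these changes and the logarithmic factors shown, the stabilizing solution has small numerical rank exactly when few boxes are active.

### 2.4. Poles and Residues

For normal state matrices, $\nu$ can be read from the poles and residues. Let $m=1$. After unitary changes of basis, $A=\operatorname{diag}(\lambda_a)$, $\hat A=\operatorname{diag}(\hat\lambda_b)$, $B=(b_a)$ and $\hat C=(\hat c_b)$, and (2) holds with $M=1$. For $Q=Q_{i,j}$, put $h=2^{-i}$, $\xi=e^{2\pi\mathrm i jh}$ and

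$$
\omega^\circ(Q)=\frac1h\Big(\sum_{|\bar\lambda_a-\xi|\le12h}|b_a|^2\Big)^{1/2}\Big(\sum_{|\hat\lambda_b-\xi|\le12h}|\hat c_b|^2\Big)^{1/2}.
$$

Let $\nu^\circ(\varepsilon)$ be the number of boxes with $\omega^\circ(Q)>\varepsilon$.

**Proposition 2.4.** *In this setting, under (4),*

$$
\nu(\varepsilon)\le\nu^\circ(\varepsilon/3),\qquad \nu^\circ(c_3N\varepsilon)\le c_3N\,\nu(\varepsilon).
$$

*Proof.* See Appendix A.6. ∎

The shift strategy of [3] ranks the poles of each system separately, by $|b_a|^2/(1-|\lambda_a|^2)$ and $|\hat c_b|^2/(1-|\hat\lambda_b|^2)$. Proposition 2.4 shows that the numerical rank is governed by the geometric mean of the two residue masses in a *common* window. A strong pole contributes at a given scale only if the other system has weight nearby.

## 3. Examples

All examples are analytic and have $F=0$. Let $u=n^{-1/2}(1,\dots,1)^\top$ and $\rho=1-1/n$, with $n\ge2$.

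### 3.1. Example 1: The Role of the Number of Inputs

Let $A=\hat A^*=\rho\operatorname{diag}(e^{2\pi\mathrm ij/n})_{j=1}^n$ and $B=\hat C^*=u$. The vectors $A^tu$ with $0\le t<n$ are orthogonal, and $A^n=\rho^nI$. The solution $P$ therefore has eigenvalues $\rho^{2t}/(1-\rho^{2n})\ge1/16$. A single input does not force any useful decay.

Now take $B=\hat C^*=[\,u\ \ Au\,]$ in (5). For $W=I$, the solution is $P+APA^*$, and all $n$ singular values are at least $1/16$. For $W=\operatorname{diag}(1,-1)$, the solution is $uu^*$, which has rank one. The two equations have the same score. Hence, for $m\ge2$, this score cannot give a comparable lower bound for every coupling.

### 3.2. Example 2: The Logarithmic Factors

In both parts of this example, $N$ is the least integer satisfying (4).

Let $n=\hat n=1$, $A=\hat A=1-\delta$, $B=\hat C=1$ and $\varepsilon=1/10$. For $0\le z\le1-N\delta$,

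$$
\omega(z)\ge(1+\delta/\ell_z)^{-2N}\ge e^{-2}>\varepsilon .
$$

Thus $\nu(\varepsilon)\ge\log_2(1/(N\delta))\sim H$ as $\delta\to0$, although the solution has rank one. The division by $H$ in Theorem 2.1(2) is therefore necessary.

Next let $A=\hat A^*$ be half the forward shift on $\mathbb C^n$, with $n\ge N$, and let $B=\hat C^*=e_1$. Here $M=1$ and $\delta=\frac12$, and $\nu(\varepsilon)\le3$ by (11) below. The singular values are $4^{1-j}$, so the numerical rank at tolerance $c_1N^3\varepsilon$ is asymptotic to $N/2$ as $\varepsilon\to0$. The factor $N$ in Theorem 2.1(1) is therefore necessary.

### 3.3. Example 3: Disjoint Frequency Bands and Equal Shifts

Let $A=\rho\operatorname{diag}(e^{\mathrm i\theta_j})$, where the $n$ angles are equally spaced across $[-\pi/4,\pi/4]$. Let $\hat A=-A$ and $B=\hat C^\top=u$. Each system has $n$ equally dominant poles. A window in Section 2.4 meets both spectra only when $h$ exceeds an absolute constant, so $\nu(\varepsilon)=O(1)$. By Theorem 2.1, $O(N)$ solves with the same shifts on both sides span an approximation with error $O(N^3\varepsilon)$.

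The ADI iteration with equal shifts does not find it. After $k$ steps, the residual is $r(A)B\hat C\hat r(\hat A)$, where

$$
r(x)=\prod_{i=1}^k\frac{\beta_ix+1}{x+\alpha_i},\qquad \hat r(x)=\prod_{i=1}^k\frac{\alpha_ix+1}{x+\beta_i}.
$$

If $\alpha_i=\beta_i$, $|\alpha_i|>1$, and the shifts are closed under conjugation, then $r=\hat r$ is a Blaschke product. Denoting its zeros by $a_i$,

$$
1-|r(\lambda)|^2\le\sum_{i=1}^k\frac{(1-|a_i|^2)(1-|\lambda|^2)}{|1-\bar a_i\lambda|^2}.
$$

Each summand has mean $O(1/n)$ over either spectrum, so the relative residual is at least $1-O(k/n)$. In contrast, the constant pair $(\alpha,\beta)=(2,-2)$ at least halves the residual at every step, because $|1-2\lambda|^2\le\frac12|\lambda+2|^2$ on the spectrum of $A$. The advantage of $\alpha_i=\beta_i$ observed in [3] is thus problem dependent.

## 4. Conclusion

For DTNAREs with Schur stable state matrices and a rank-one constant term, the numerical rank of the stabilizing solution has been bounded from both sides by one count, obtained from open-loop shifted solves. The bounds differ by logarithmic factors, and their tolerances differ by logarithmic factors and a condition number. Symmetric equations with several inputs obey the same law.

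Several limitations remain. Unstable state matrices are not covered. For non-symmetric equations with $m\ge2$, the lower bound can fail, and it has been recovered only for randomly coupled linear equations. The Krylov approximation of Theorem 2.1 concerns the linear equation. Finally, it is not known whether the extra factor $N$ lost in passing from (9) to (8) is necessary.

## Appendix

### A.1. Preliminary Bounds

For $a\ge1$,

$$
J_z^a=\ell_z^a\sum_{t\ge0}\binom{t+a-1}{t}z^tA^t .
$$

Since $1-|z|(1-\delta)\ge\max\{\ell_z,\delta\}$, it follows from (2) that

$$
\|A^tJ_z^a\|\le M(1-\delta)^t\min\{1,\ell_z/\delta\}^a\qquad(a,t\ge0). \tag{10}
$$

The same bound holds for $\hat A$ and $\hat J_z$. Hence $\omega(z)\le\Gamma\min\{1,\ell_z/\delta\}^{2N-1}$, and (4) gives

$$
\omega(z)\le\varepsilon\,\ell_z/\delta\qquad\text{whenever }\ell_z\le\delta/2. \tag{11}
$$

In particular, the active boxes occupy at most $H$ levels, and $\ell_z>\delta/4$ throughout each of them.

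If $\omega(z)>\varepsilon$, then $\|J_z^NB\|\|\hat C\hat J_z^N\|>\varepsilon\delta/2$. Bounding one factor by (10) and using (4) gives

$$
\|J_z^NB\|\ge2^{-N}M\|B\|,\qquad \|\hat C\hat J_z^N\|\ge2^{-N}M\|\hat C\|. \tag{12}
$$

Finally, $Y=\sum_{t\ge0}A^tBW\hat C\hat A^t$ and (10) imply

$$
\|J_z^aY\hat J_w^b\|\le\Gamma\qquad(a,b\ge0). \tag{13}
$$

### A.2. Proof of Theorem 2.1(1)

**An integral representation.** Let $s_1,s_2$ be independent with density $N(1-s)^{N-1}$ on $[0,1]$, and let $\theta$ be an independent uniform angle. Set $r=\sqrt{s_1s_2}$ and $z=re^{\mathrm i\theta}$. Since $\mathbb E\,s_1^t=\binom{t+N}{t}^{-1}$, expansion in powers of $z$ and $\bar z$ gives

$$
Y=\mathbb E\big[(I-zA)^{-N-1}BW\hat C(I-\bar z\hat A)^{-N-1}\big].
$$

The density of $r$ is

$$
2rN^2\int_{r^2}^1\big[(1-s)(1-r^2/s)\big]^{N-1}\frac{ds}{s}\le4N^2(1-r)^{2N-1},
$$

because $(1-s)(1-r^2/s)\le(1-r)^2$ and $r\ln(1/r)\le1-r$. Consequently, for a function $0\le\varpi(r)\le4N^2$,

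$$
Y=\int_0^1\!\!\int_0^{2\pi}\varpi(r)\,J_zY_z\hat J_z\,\frac{d\theta\,dr}{2\pi\ell_z^2},\qquad Y_z=\ell_z^{-1}J_z^NBW\hat C\hat J_z^N. \tag{14}
$$

Note that $\|Y_z\|\le\omega(z)$.

**Inactive boxes.** For a unit vector $x$, Parseval's identity gives

$$
\frac1{2\pi}\int_0^{2\pi}\|x^*J_z\|^2d\theta=\ell_z^2\sum_{t\ge0}r^{2t}\|x^*A^t\|^2\le M^2\ell_z .
$$

The same estimate holds for $\hat J_zy$ when $\|y\|=1$. On inactive boxes, $\omega(z)\le\varepsilon\min\{1,2\ell_z/\delta\}$ by (11). By the Cauchy–Schwarz inequality in $\theta$, their contribution to (14) has norm at most

$$
4M^2N^2\varepsilon\int_0^1\min\{1,2\ell/\delta\}\frac{d\ell}{\ell}\le8M^2N^3\varepsilon .
$$

**Active boxes.** Divide each active box into $O(1)$ cells, each contained in a disk $|z-z_0|\le\ell_{z_0}/8$ with $z_0\ne0$. On such a cell,

$$
J_z^{N+1}=\Big(\frac{\ell_z}{\ell_{z_0}}\Big)^{N+1}\sum_{k\ge0}\binom{N+k}{k}\Big(\frac{z-z_0}{\ell_{z_0}}\Big)^kA^kJ_{z_0}^{N+1+k}.
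$$

By (10) and $\binom{N+k}{k}\le2^{N+k}$, the terms with $k\ge3N$ have total norm at most

$$
M(9/8)^{N+1}2^N\sum_{k\ge3N}4^{-k}\le M2^{-N}.
$$

Discard these terms, and treat $\hat J_z^{N+1}$ in the same way. The product $J_z^{N+1}BW\hat C\hat J_z^{N+1}$ then changes by at most

$$
3M^22^{-N}\|B\|\|\hat C\|\le3\delta^2\varepsilon .
$$

The resulting change in (14) is at most

$$
4N^2\cdot3\delta^2\varepsilon\int_{\delta/4}^1\ell^{-3}d\ell\le96N^2\varepsilon .
$$

Let $Y'$ be the truncated integral over the active boxes. Since $z_0A=I-\ell_{z_0}J_{z_0}^{-1}$, the contribution of one cell has its columns in the span of $J_{z_0}^aB$ with $N<a\le4N$. Its rows lie in the span of the corresponding $\hat C\hat J_{z_0}^a$. Each cell therefore contributes rank at most $3mN$, which proves the statement. ∎

### A.3. Proof of Theorem 2.1(2)

**Step 1: choice of powers.** In each active box, fix a point $z$ with $\omega(z)>\varepsilon$. Put

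$$
f_a(z)=\|J_z^aB\|,\qquad g_a(z)=\|\hat C\hat J_z^a\| .
$$

Let $q=q(z)$ and $\hat q=\hat q(z)$ be the largest maximizers of $16^af_a(z)$ and $16^ag_a(z)$ over $0\le a\le N$. By (10) and (12),

$$
16^qM\|B\|\ge16^qf_q\ge16^Nf_N\ge8^NM\|B\|,
$$

and similarly for $\hat q$. With $k_0=\lceil3N/4\rceil\ge3$, it follows that

$$
q\ge k_0,\qquad f_q\ge f_N,\qquad f_a\le16^{q-a}f_q\quad(0\le a\le q), \tag{15}
$$

and likewise for $\hat q$ and $g$. Define

$$
\phi_z=f_{q(z)}(z)/\sqrt{\ell_z},\qquad \psi_z=g_{\hat q(z)}(z)/\sqrt{\ell_z}.
$$

For any two of the chosen points, (15), (12) and (4) give

$$
\phi_z\psi_z>\varepsilon,\qquad \phi_z\psi_w\ge4^{-N}\delta\Gamma\ge8^{-N}\Gamma. \tag{16}
$$

Call $z$ *aligned* if

$$
\|J_z^qBW\hat C\hat J_z^{\hat q}\|\ge\gamma f_qg_{\hat q}.
$$

Every point is aligned in Case I. The same is true in Case II, where $\hat J_z=J_z^*$ and $q=\hat q$.

In Case III, the points and powers do not depend on $W$. The left-hand side is at least $f_qg_{\hat q}|x^*Wy|$ for fixed unit singular vectors $x$ and $y$, and

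$$
\mathbb P(|x^*Wy|<\gamma)=1-(1-\gamma^2)^{m-1}\le\eta/2 .
$$

By Markov's inequality, at least half of the points are aligned with probability at least $1-\eta$. Assume from now on that this event occurs.

**Step 2: a separated family.** Some level $i$ contains at least $\nu(\varepsilon)/(2H)$ aligned points.

If $i=0$, then $\nu(\varepsilon)\le2H$, so $k=1$ provided that $c_2\le\frac12$. For the aligned point, (5) and (10) give $\gamma f_qg_{\hat q}\le2M^2\|Y\|$. Since $f_qg_{\hat q}\ge\varepsilon/2$, this proves (6).

Suppose that $i\ge1$. Put $h=2^{-i}$ and $d=d_0/\gamma$, where the large absolute constant $d_0$ is fixed in Step 5. Let $\vartheta_{zw}\in[0,\pi]$ be the angular distance between $z$ and $w$. At most $d+3$ boxes of level $i$ contain points within angular distance $dh$ of a given point. If $c_2$ is small enough, greedy selection therefore gives a set $\mathcal Z$ of $k$ aligned points of level $i$ with $\vartheta_{zw}\ge dh$ for $z\neq w$. Since $|z|,|w|\ge\frac12$,

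$$
\Delta_{zw}:=\frac{|1-z\bar w|}{h}\ge\frac{\vartheta_{zw}}{\pi h}\ge\frac d\pi\qquad(z\ne w). \tag{17}
$$

**Step 3: diagonal entries.** For $z,w\in\mathcal Z$, write

$$
Y_{zw}^{a,b}=J_z^aY\hat J_w^b,\qquad D_{zw}^{a,b}=J_z^aBW\hat C\hat J_w^b .
$$

Multiply (5) by $z\bar w$, and substitute $zA=I-\ell_zJ_z^{-1}$ and $\bar w\hat A=I-\ell_w\hat J_w^{-1}$. For $a,b\ge1$, this yields

$$
(1-z\bar w)Y_{zw}^{a,b}=-z\bar wD_{zw}^{a,b}+\ell_zY_{zw}^{a-1,b}+\ell_wY_{zw}^{a,b-1}-\ell_z\ell_wY_{zw}^{a-1,b-1}. \tag{18}
$$

Take $w=z$ and $(a,b)=(q,\hat q)$. Since $|z|^2\ge\frac14$ and $1-|z|^2\le2\ell_z$, one of the four matrices $Y_{zz}^{a,b}$ in (18) has norm at least

$$
\frac{\|D_{zz}^{q,\hat q}\|}{20\ell_z}\ge\frac{\gamma\phi_z\psi_z}{20}.
$$

Denote its indices by $a_z\in\{q-1,q\}$ and $b_z\in\{\hat q-1,\hat q\}$. Let $u_z$ and $v_z$ be its leading left and right unit singular vectors. Define the $k\times k$ matrices

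$$
T_{zw}=u_z^*J_z^{a_z}\,Y\,\hat J_w^{b_w}v_w,\qquad K_{zw}=\frac{T_{zw}}{\phi_z\psi_w}.
$$

By construction, $|K_{zz}|\ge\gamma/20$.

**Step 4: off-diagonal entries.** Fix $z\ne w$ and abbreviate $\Delta=\Delta_{zw}$. For $0\le t\le k_0$, let

$$
\mu_t=\frac1{\phi_z\psi_w}\max\big\{\|Y_{zw}^{a,b}\|:\ q(z)-t\le a\le q(z),\ \ \hat q(w)-t\le b\le\hat q(w)\big\}.
$$

On this range of indices, (15) gives $\|D_{zw}^{a,b}\|\le256^th\,\phi_z\psi_w$. Hence (18) implies

$$
\mu_t\le\frac{256^t+3\mu_{t+1}}{\Delta}\qquad(t<k_0). \tag{19}
$$

By (13) and (16), $\mu_{k_0}\le8^N\le256^{k_0}$. Take $d_0\ge769\pi$, so that $\Delta\ge769$. Downward induction in (19) gives $\mu_t\le256^t$ for all $t\le k_0$. One more application of (19) gives $\mu_2=O(1/\Delta)$.

Inserting this bound in (18), with $(a,b)=(a_z,b_w)$, shows that

$$
K_{zw}=-\frac{h}{1-z\bar w}\,x_zy_w+O(\Delta^{-2}), \tag{20}
$$

where

$$
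x_z=\frac{z\,u_z^*J_z^{a_z}BW}{\sqrt h\,\phi_z},\qquad y_w=\frac{\bar w\,\hat C\hat J_w^{b_w}v_w}{\sqrt h\,\psi_w}.
$$

By (15), the row vector $x_z$ and the column vector $y_w$ have norm at most $16$.

**Step 5: the determinant.** Hilbert's inequality, in the form of Montgomery and Vaughan [21, Theorem 1], states the following. If real numbers $\theta_z$ are pairwise at distance at least $\vartheta$ modulo $2\pi$, then the matrix with zero diagonal and off-diagonal entries $\csc((\theta_z-\theta_w)/2)$ has norm at most $2\pi/\vartheta$.

With $\theta_z=\arg z$, the bounds $1-|z||w|\le2h$ and (17) give

$$
\frac h{1-z\bar w}=\frac{\mathrm ih}{2}\,e^{-\mathrm i\theta_z/2}e^{\mathrm i\theta_w/2}\csc\frac{\theta_z-\theta_w}{2}+O\Big(\frac{h^2}{\vartheta_{zw}^2}\Big).
$$

The matrix $\kappa$ formed by the leading terms has norm at most $\pi/d$. The matrix with entries $\kappa_{zw}x_zy_w$ equals $\operatorname{diag}(x_z)(\kappa\otimes I_m)\operatorname{diag}(y_w)$, so its norm is at most $256\pi/d$. All remaining terms in (20) are $O(h^2/\vartheta_{zw}^2)$. By separation, their absolute row and column sums are $O(d^{-2})$.

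The off-diagonal part of $K$ therefore has norm $O(\gamma/d_0)$. Fix $d_0$ so large that this norm is at most $\gamma/40$. Every singular value of $K$ is then at least $\gamma/40$, and (16) gives

$$
|\det T|=|\det K|\prod_{z\in\mathcal Z}\phi_z\psi_z\ge\Big(\frac{\gamma\varepsilon}{40}\Big)^k .
$$

On the other hand, the vectors $u_z^*J_z^{a_z}$ and $\hat J_w^{b_w}v_w$ have norm at most $M$. The $k$th exterior power of $Y$ has norm $\sigma_1(Y)\cdots\sigma_k(Y)$, so Hadamard's inequality gives

$$
|\det T|\le M^{2k}\sigma_1(Y)\cdots\sigma_k(Y).
$$

The last two inequalities prove (6). ∎

### A.4. Proof of Theorem 2.2

**Statement 1.** For $|z|=1$, let

$$
\mathcal P(z)=\begin{bmatrix}I-z\hat A&F\\-B\hat C&I-z^{-1}A\end{bmatrix}.
$$

Taking a Schur complement gives

$$
\det\mathcal P(z)=\det(I-z\hat A)\det(I-z^{-1}A)\det\Phi(z).
$$

Equation (1) also gives

$$
\begin{bmatrix}I&0\\z^{-1}AX(I+FX)^{-1}&I\end{bmatrix}\mathcal P(z)\begin{bmatrix}I&0\\X&I\end{bmatrix}=\begin{bmatrix}(I+FX)(I-z\hat A_{cl})&F\\0&I-z^{-1}A_{cl}\end{bmatrix}.
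$$

Therefore

$$
\det\Phi(z)=\det(I+FX)\,\frac{\det(I-z^{-1}A_{cl})}{\det(I-z^{-1}A)}\cdot\frac{\det(I-z\hat A_{cl})}{\det(I-z\hat A)} .
$$

All four state matrices are Schur stable, so for $m=1$ this is a canonical factorization.

In the symmetric case, $\Phi$ is rational and $\Phi\succeq I$ on the circle. By the spectral factorization theorem [19], $\Phi=\Phi_+^*\Phi_+$, with $\Phi_+^{\pm1}$ analytic on the closed disk. Then $V_k=U_k^*$, and hence $\tilde C=\tilde B^*$.

**Statement 2.** Put $y_t=\hat C\hat A_{cl}^t$. Iterating (1) gives $X=\sum_{t\ge0}A^tBy_t$. From $Z=F+\hat AZA$ and (1),

$$
S\hat A_{cl}=\hat A+\hat AZ(X-B\hat C)=\hat AS-\hat AZB\hat C .
$$

By induction,

$$
\hat A^tS=S\hat A_{cl}^t+\sum_{j<t}\hat A^{t-j}ZB\,y_j .
$$

Multiply this by $\hat C$, and use

$$
\hat CS\hat A_{cl}^t=y_t+\sum_{k\ge0}\hat CZA^kB\,y_{t+k}.
$$

The Fourier coefficients of $\Phi$ are $\Phi_0=I+\hat CZB$, together with $\Phi_k=\hat C\hat A^kZB$ and $\Phi_{-k}=\hat CZA^kB$ for $k\ge1$. It follows that

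$$
\hat C\hat A^tS=\sum_{j\ge0}\Phi_{t-j}\,y_j\qquad(t\ge0). \tag{21}
$$

On summable sequences, the block Toeplitz operator in (21) factors as $\mathcal T(\Phi_-)\mathcal T(\Phi_+)$. Its inverse is $\mathcal T(\Phi_+^{-1})\mathcal T(\Phi_-^{-1})$. Hence

$$
y_t=\sum_{j\le t}U_{t-j}\tilde C\hat A^jS,
$$

and so

$$
X=\sum_{j\ge0}\sum_{k\ge0}A^{j+k}BU_k\tilde C\hat A^jS=\sum_{j\ge0}A^j\tilde B\tilde C\hat A^jS=\tilde XS .
$$

Substitution in $S=I+ZX$ gives $(I-Z\tilde X)S=I$. Thus $S$ is invertible.

For every $a\ge0$, the identity $J_z^a\tilde B=\sum_kA^kJ_z^aBU_k$ gives

$$
\|J_z^a\tilde B\|\le M\|\Phi_+^{-1}\|_{\mathcal W}\|J_z^aB\| .
$$

Conversely, $B$ is obtained from $\tilde B$ by the same formula with the coefficients of $\Phi_+$. The same two observations apply to $\tilde C$ and $\hat C$. This proves the comparison of the scores. Taking $a=0$ also shows that the constant $\tilde\Gamma$ formed from $\tilde B$ and $\tilde C$ is at most $\Lambda\Gamma$.

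**Statement 3.** For $m=1$, the coefficients $U_k$ and $V_k$ are scalars, so

$$
\tilde X=\Big(\sum_kU_kA^k\Big)X_0\Big(\sum_kV_k\hat A^k\Big).
$$

The product of the norms of the two outer factors is at most $\Lambda$, and the same holds for their inverses. The claim follows from $X=\tilde XS$. ∎

### A.5. Proof of Theorem 2.3

Let $\tilde\nu$ be the count formed from $\tilde\omega$. By Theorem 2.2,

$$
\tilde\nu(\Lambda\varepsilon)\le\nu(\varepsilon)\le\tilde\nu(\varepsilon/\Lambda).
$$

Since $\tilde\Gamma\le\Lambda\Gamma$ and $\Lambda\le\chi$, condition (4) holds for $(\tilde B,\tilde C)$ at both tolerances.

Apply Theorem 2.1(1) to $\tilde X$ at tolerance $\Lambda\varepsilon$, and multiply the approximation by $S$. This proves (7), using only the existence of a canonical factorization.

If $\nu(\varepsilon)=0$, then (8) is trivial. Otherwise, apply Theorem 2.1(2), Case I or II, at tolerance $\varepsilon/\Lambda$. The geometric mean of the first $k$ singular values is nonincreasing in $k$, and $\sigma_j(X)\ge\sigma_j(\tilde X)/\|S^{-1}\|$. This proves (9).

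Finally, put $\varepsilon_1=\varepsilon/(40\chi)$ and $r=\operatorname{rank}_{\varepsilon_1/2}(X)$. If $r\ge k$, then (8) is immediate. If $r<k$, then (9) and $\|X\|\le\chi\Gamma$ give

$$
\varepsilon_1^k\le(\chi\Gamma)^r(\varepsilon_1/2)^{k-r}.
$$

Hence

$$
2^k\le(80\chi^2\Gamma/\varepsilon)^r\le2^{3Nr}.
$$

Thus $r\ge k/(3N)$, which proves (8). ∎

### A.6. Proof of Proposition 2.4

Let $z\in Q$ with $\omega(z)>\varepsilon$. Then $|z-\xi|<8h$. If $|\bar\lambda_a-\xi|>12h$, it follows that

$$
|1-z\lambda_a|\ge|\bar\lambda_a-z|\ge4\ell_z .
$$

Such poles contribute a vector of norm at most $4^{-N}\|B\|$ to $J_z^NB$. By (12), this is at most $\frac1{16}\|J_z^NB\|$. The same argument applies to $\hat A$. Since $\ell_z>h/2$,

$$
\omega^\circ(Q)\ge\tfrac12\big(\tfrac{15}{16}\big)^2\omega(z)>\varepsilon/3 .
$$

This proves the first inequality.

Conversely, let $Q$ be any box. If $Nh\le1$, take $z=(1-Nh)\xi$. Every pole in the window satisfies $|1-z\lambda_a|\le\ell_z(1+12/N)$, and likewise for $\hat\lambda_b$. Therefore $\omega(z)\ge e^{-24}\omega^\circ(Q)/N$. If $Nh>1$, take $z=0$, for which $\omega(0)\ge\omega^\circ(Q)/N$. Each box receives the point $z$ from only $O(N)$ boxes $Q$. This proves the second inequality. ∎
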